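# What ReLU Cannot, LayerNorm Can: The Price of Removing Normalization from Two-Layer Induction Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Ekbote et al. showed that two single-head attention layers represent the conditional $k$-gram for every order $k$. Over an alphabet of size $S$, their model has embedding dimension $6S+3$ and a three-layer MLP made of ReLUs and layer normalizations. We determine how much of this MLP can be removed. All the ReLUs can go, but the normalization cannot. Without it, a model of dimension $d$ with ReLU MLPs of depth $L$ and width $w$ handles only the orders
$$k=O\big(dL\log(2+w/d)+d\log d\big),$$
and a construction attains the first term. At the dimension and depth of the original model, and for fixed $S$, one normalization therefore does the work of $2^{\Theta(k)}$ ReLU units. The lower bound allows exact real arithmetic and unbounded weights, and it does not assume that the model uses an induction head. It requires the first layer's relative positional encodings to be clipped, as they are in the original construction. The proof shows that accurate prediction forces the attention keys into convex position. The Borsuk–Ulam theorem then limits how many keys a ReLU network can place there.

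## 1 Introduction

> *"The ratios between straight and curved lines are not known, and I believe cannot be discovered by human minds."*
> — René Descartes, *La Géométrie* (1637)

An induction head finds earlier occurrences of the current context and copies what followed them [3]. When the context has length $k$, the resulting predictor is the conditional $k$-gram, the counting estimator for a $k$-th order Markov chain. Finding the smallest transformer that computes it has become a standard way to ask which components in-context learning needs.

The question of depth has a sharp answer. One layer is inefficient even for first-order induction [8]. Rajaraman et al. [2] handled every $k$ with three single-head layers, and Ekbote et al. [1] did so with two. In the latter model, neither the embedding dimension nor the size of the MLP grows with $k$.

From their construction, Ekbote et al. conclude that ReLU and layer normalization are critical to higher-order induction. A construction, however, shows only that its components suffice. Softmax is already non-linear, a ReLU network can approximate a normalization, and one real coordinate can store an entire context. A cleverer choice of weights might therefore do without normalization at little cost.

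> **Can a two-layer, single-head transformer of fixed size handle every Markov order without normalization?**

We show that it cannot, and we find the cost.

**Main Contributions.**

1. A single normalization and no ReLU unit suffice for every $k$, in dimension $S+3$ (Sec. 3).
2. Our main result is that, without normalization, $k=O(dL\log(2+w/d)+d\log d)$ at any precision. If the readout directly follows the second attention layer, as in [1], this holds even for error $1/30$ (Sec. 4).
3. For fixed $S$, ReLU models reach order $\Omega(dL\log(2+w/d))$. The trade-off is thus determined up to constant factors and the additive term $d\log d$ (Sec. 5).

**Comparison with earlier constructions.** Table 1 lists what each construction needs for order $k$.

| Work | Attention | Position-wise non-linearity | Size |
|---|---|---|---|
| Rajaraman et al. [2] | 2 layers, $k$ heads | none | $d=(k+2)S+k+1$ |
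| Rajaraman et al. [2] | 3 layers, 1 head | MLP with normalization | $d=O(S)$ |
| Ekbote et al. [1] | 2 layers, 1 head | ReLU and normalization | $d=w=6S+3$, $L=3$ |
| **Theorem 2** | 2 layers, 1 head | one normalization | $d=S+3$ |
| **Theorems 3 and 4** | 2 layers, 1 head | ReLU only | at $d=6S+3$, $L=3$: $w=2^{\Theta(k)}$ |

*Table 1. The last row is both necessary and sufficient, for fixed $S$.*

**Notation.** The alphabet is $\mathcal S=\{0,\dots,S-1\}$ with $S\ge2$, and $e_s\in\mathbb R^S$ is the one-hot vector of $s$. Logarithms have base two, and $H$ is the binary entropy function. For a set $X$ of vectors, $X-X$ is its set of differences. Following [1, 2], $\mathrm{LN}(v)=v/\|v\|_2$.

### 1.1 Related Work

Markov inputs are used to study induction heads in [1, 2, 4–7]. The closest lower bound is due to Rajaraman et al. [2], who also suggested that normalization is the decisive component. Under an assumption on the attention patterns, they bound the depth that attention-only models need to realize a $k$-th order induction head. Our bound is for two layers, but it allows MLPs, content-dependent attention and any mechanism. Communication lower bounds [8, 9] need bounded precision and permit arbitrary position-wise maps, so they cannot tell ReLU from normalization. For one-layer bounds that do not depend on precision, see [10].

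Brody, Alon and Yahav [11], building on [12], observed that a key inside the convex hull of other keys can never receive the highest score, and that normalization prevents this. Our proof starts from that observation. Normalization also serves as an equality test in [13], and its effect on training for another task is analyzed in [15]. At finite precision, a ReLU lookup table can simulate it [14]. Lower bounds for approximating curved functions by ReLU networks [17] do not answer our question, because the transformer need not approximate $\mathrm{LN}$ and chooses its own finite set of MLP inputs.

We borrow several tools. Grouping integer points by dyadic slacks is due to Hayes and Larman [18]. Lemma 5 is a weak form of a lemma of Goemans, reported in [19]. Sanyal [20] used Borsuk–Ulam obstructions to show that Minkowski sums in low dimension must lose some vertices. We need a version in which all but an exponentially small fraction are lost. One counting step is the elementary bound for uniquely decodable code pairs [22]. Section 5 uses Yarotsky's squaring network [17] and a linearization of softmax in the spirit of [21].

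## 2 Background

### 2.1 The Conditional $k$-gram and Induction Heads

**Definition 1 (Conditional $k$-gram).** In a sequence $x_0,\dots,x_T$, a position $i\in\{k,\dots,T\}$ is a *match* if $x_{i-j}=x_{T+1-j}$ for $j=1,\dots,k$. If a match exists, the conditional $k$-gram is the average of $e_{x_i}$ over all matches $i$.

The *error* of a model at length $T$ is its largest $\ell_\infty$ distance from this vector over sequences with a match. A family of models *represents* the conditional $k$-gram if, for every $T$ and $\varepsilon>0$, some member has error at most $\varepsilon$.

**Definition 2 ($k$-th order induction head [1, 2]).** An attention head is a $k$-th order induction head if, on every sequence with a match, its weight $\mathrm{att}_{T,i}$ is maximal exactly at the matches.

### 2.2 Transformer Model

A causal single-head attention layer with relative positional encodings is
$$\mathrm{Att}(h)_n=h_n+\sum_{i\le n}\mathrm{att}_{n,i}\,(W_Vh_i+p^V_{n-i}),\qquad \mathrm{att}_{n,i}=\operatorname{softmax}_i\langle W_Kh_i+p^K_{n-i},\,W_Qh_n\rangle .$$
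With several heads, their contributions are added.

**Definition 3 (Two-layer transformer).** Given position-wise maps $\Phi,\Psi:\mathbb R^d\to\mathbb R^d$, the model computes
$$\tilde h=\mathrm{Att}^{(1)}(\mathrm{Emb}(x)),\qquad h_n=\Phi(\tilde h_n),\qquad \mathrm{logit}=W_o\,\Psi\big(\mathrm{Att}^{(2)}(h)_T\big)+b_o,$$
and outputs $\mathrm{ReLU}(\mathrm{logit})\in\mathbb R^S$.

It is a *$(d,w,L)$ ReLU transformer* if both layers have one head and $\Phi,\Psi$ are ReLU networks with at most $L$ hidden layers of at most $w$ units. Arbitrary affine skip connections are allowed.

It has *clipping distance* $\Delta\ge1$ if the first layer's encodings satisfy $p^K_j=p^K_\Delta$ and $p^V_j=p^V_\Delta$ for all $j\ge\Delta$. The second layer's encodings are unrestricted.

Clipping is part of the original design of relative encodings [16]. All weights are arbitrary real numbers and may depend on $k$ and $T$.

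## 3 Warm Up: One Curved Operation Suffices

We start from the following result.

**Theorem 1 (Theorem 3 in [1]).** For every $k$, two-layer single-head transformers with $d=6S+3$ represent the conditional $k$-gram. In the construction, $\Phi$ has three ReLU layers of width $d$, each followed by normalization, $\Psi$ is the identity, and $\Delta=k+1$.

The ReLUs there remove the oldest symbol from an encoded window, so that the query and the keys describe windows of equal length. This step can be skipped.

**Theorem 2 (One curved operation).** For every $k$, each of the following two-layer families represents the conditional $k$-gram, with $\Psi$ the identity and $\Delta=k+1$:

1. one head per layer, $d=S+3$, and $\Phi(h)=h+\mathrm{LN}(Ah+b)$;
2. one head per layer, $d=S+2$, and $\Phi$ an affine map plus one neuron whose activation has a non-zero second derivative at some point;
3. two heads in the first layer, $d=S+2$, and $\Phi$ the identity.

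**Remark 1.** Parts 2 and 3 show that the lower bound below needs both a piecewise linear activation and a single head.

*Proof sketch.*

**Layer One.** With $\beta=3S$, the head computes $v_n=\sum_{j=1}^k\beta^{-j}x_{n-j}$. The number $u_T=(x_T+v_T)/\beta$ encodes the last $k$ symbols, followed by one unwanted digit. That digit is too small to change which $v_i$ is nearest to $u_T$.

**Layer Two.** Each of the three options places the numbers $v_i$ on a circle or a parabola, where an inner product selects the nearest one. App. A.2 gives the details. ∎

## 4 Main Result: A Lower Bound Without Normalization

**Theorem 3 (Lower bound).** There is an absolute constant $C$ with the following property. Consider a $(d,w,L)$ ReLU transformer with clipping distance $\Delta$, and put $\ell=3(k+3)+\Delta$. Suppose that one of these conditions holds:

- **(a)** $T\ge3\ell$, and the second attention layer is a $k$-th order induction head;
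- **(b)** $T\ge21\ell^2$, the map $\Psi$ is the identity, and the error is at most $1/30$;
- **(c)** $T\ge2^{k+1}\ell^2$, and the error is at most $2^{-k}$.

Then
$$k\le C\big(dL\log(2+w/d)+d\log(2d)+\log\Delta\big).$$

**Remark 2.** Case (b) is the layout of Theorem 1. Case (c) also allows an MLP after the second attention layer. It applies, for large $T$, to any model with the $O(1/T)$ error obtained in [1]. The term $\log\Delta$ can be absorbed whenever $\Delta$ is polynomial in $k$.

*Proof sketch.* We use binary sequences made of well-separated blocks. Each block spells a word $z\in\{0,1\}^r$ with $r\approx k/2$.

**Layer One.** Once the current symbol is fixed, the state is a ratio $N(z)/D(z)$ of affine functions. A single head has a single denominator, so the states form a projective image of the cube.

**Layer Two.** If no word changed the softmax denominator much, the prediction would be nearly additive over blocks. A conditional frequency is not additive. We deduce that for every word $y$ there is a position at which the key of $y$ is a vertex of the convex hull of the keys of all words. This step needs no bound on the values.

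**MLP.** The network has $2^{O(dL\log(2+w/d))}$ linear pieces, so a typical piece contains many words. Size alone gives no contradiction. For example, if $z$ encodes a point of a $d$-dimensional grid, some sphere carries a $2^{-2r/d}/d$ fraction of all words, in convex position.

We therefore split each piece into classes $X$ such that adding any $\delta\in X-X$ to a member stays inside the piece. Every such move must lower that member's score. If $X$ is large, the Borsuk–Ulam theorem gives two groups of members whose score functionals have the same average, where one group can move by $\delta$ and the other by $-\delta$. This is impossible. The full proof is in Apps. B–D. ∎

## 5 A Matching Construction

**Theorem 4 (Upper bound).** Let $g,L\ge1$ and $p\ge2$ be integers. The $(S+2g+1,\,gp,\,L)$ ReLU transformers with $\Psi$ the identity and $\Delta=k+1$ represent the conditional $k$-gram whenever $k\le g\lfloor L\log_Sp\rfloor$.

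*Proof sketch.* The first head encodes the context as $g$ numbers. The MLP squares each of them exactly, using $p$ units per layer. The second head selects the nearest key on the resulting paraboloid. See App. A.3. ∎

**Corollary 5.** Let $w\ge d\ge S+3$ and $L\ge1$. Let $k^*$ be the largest $k$ for which $(d,w,L)$ ReLU transformers with $\Delta=k+1$ represent the conditional $k$-gram. Then
$$c_S\,dL\log(2+w/d)\ \le\ k^*\ \le\ C'\big(dL\log(2+w/d)+d\log d\big),$$
where $c_S>0$ depends only on $S$ and $C'$ is absolute.

The two sides have the same order when $w\ge d^2$ or $L\ge\log d$. For fixed $S$, removing the normalization from Theorem 1 has the following cost, depending on which resource may grow.

| Held fixed | Least size for order $k$ |
|---|---|
| $d=6S+3$, $L=3$ | $w=2^{\Theta(k)}$ |
| $d=w=6S+3$ | $L=\Theta(k)$ |
| $L=3$, $w=d$ | $d$ between $\Omega(k/\log k)$ and $O(k)$ |

## 6 Conclusion

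The two-layer, single-head model of [1] owes its independence of $k$ to one source of curvature in its keys. A normalization provides it, as does a smooth neuron or a second head. A ReLU MLP must pay for it at the rate in Corollary 5, whatever the precision.

Like Theorem 1, our results concern worst-case sequences. We do not prove a lower bound on the average loss under a prior over Markov chains. We also leave open whether the clipping assumption and the term $d\log d$ can be removed, and whether case (c) holds at constant error.

---

# Appendix

## A Constructions

### A.1 Common Parts

Fix $T$, so that there are finitely many inputs. Embed $s$ as $(e_s,0)$. Neither the first attention layer nor $\Phi$ will change the first $S$ coordinates. Every function of the current symbol, including the constant $1$, is then linear in the state.

**First-layer heads.** Let $\alpha_1,\dots,\alpha_k>0$ and $\psi:\mathcal S\to(0,\infty)$. Make every query equal to a unit vector $e$, and let the key of $s$ be $(\ln\psi(s))e$. Set $p^K_j=(\ln\alpha_j)e$ for $1\le j\le k$, and $p^K_j=-Be$ otherwise. As $B\to\infty$, a position $n\ge k$ attends only to the lags $j=1,\dots,k$, with weights proportional to $\alpha_j\psi(x_{n-j})$. We take $p^V_j=0$ at all other lags, so $\Delta=k+1$.

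**Lemma 1.** Suppose the states $h_n$ with $n\ge k$ can be made arbitrarily close to vectors $h_n^*$, on all inputs at once. Suppose that, for some matrix $M$ and every input with a match, $\langle Mh_i^*,h_T^*\rangle$ is maximized over $i\ge k$ exactly at the matches. Then the error can be made arbitrarily small.

*Proof.* In the second layer take $W_K=\kappa M$ and $W_Q=I$. Choose $\kappa$ so large that the softmax of the ideal scores over $i\ge k$ is close to uniform on the matches. Then choose the first layer and $\Phi$ so that the actual scores are close to the ideal ones.

Next, for $i<k$, let $p^K_{T-i}$ be a large negative multiple of $(\mathbf 1_S,0)$. This lowers those scores by as much as we like. All other second-layer encodings are zero.

Finally, let $W_V$ be $\Gamma$ times the projection onto the first $S$ coordinates, and let $W_o$ read those coordinates and divide by $\Gamma$. With $b_o=0$, the output is $\sum_i\mathrm{att}_{T,i}e_{x_i}+e_{x_T}/\Gamma$. Take $\Gamma$ large. ∎

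### A.2 Proof of Theorem 2

Let $\beta=3S$ and $c=\sum_{j=1}^k\beta^{-j}$. The head with $\alpha_j=\beta^{-j}$, $\psi=1$ and value $cs$ for symbol $s$ computes $v_n=\sum_{j=1}^k\beta^{-j}x_{n-j}$ in the limit. Different contexts give different multiples of $\beta^{-k}$.

Put $u_T=(x_T+v_T)/\beta$. At a match, $u_T-v_i=x_{T-k}\beta^{-k-1}$. Hence
$$|u_T-v_i|<\tfrac13\beta^{-k}\ \text{ at matches},\qquad |u_T-v_i|>\tfrac23\beta^{-k}\ \text{ at all other } i\ge k. \tag{1}$$

*Part 1.* Write $\mathrm{LN}(1,v_n)$ into two new coordinates and use the score
$$\langle\mathrm{LN}(1,v_i),(1,u_T)\rangle=\sqrt{1+u_T^2}\,\cos(\arctan v_i-\arctan u_T).$$
Both $u_T$ and $v_i$ lie in $[0,1]$, where the slope of $\arctan$ is between $1/2$ and $1$. By (1), Lemma 1 applies.

For the other two parts it suffices to approximate $v_n^2$ in one new coordinate. Lemma 1 then applies to the score $2u_Tv_i-v_i^2=u_T^2-(u_T-v_i)^2$.

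*Part 2.* If the activation $f$ has $f''(t_0)\ne0$, then as $\eta\to0$,
$$\frac{2\,[f(t_0+\eta v)-f(t_0)-\eta f'(t_0)v]}{\eta^2f''(t_0)}\longrightarrow v^2 .$$

*Part 3.* Let the first head also write $cv_n/\eta$ into the new coordinate. Give the second head $\alpha_j=\beta^{-j}$, $\psi(s)=1+\eta s$ and value $-c^2s/(\eta(1+\eta s))$ in that coordinate. The sum is
$$\frac{cv_n}{\eta}-\frac{c^2v_n}{\eta(c+\eta v_n)}=\frac{cv_n^2}{c+\eta v_n}\longrightarrow v_n^2. \qquad ∎$$

### A.3 Proof of Theorem 4

Split $\{1,\dots,k\}$ into $g$ groups of at most $\lfloor L\log_Sp\rfloor$ indices. Define a linear map $\tau:\mathbb R^k\to\mathbb R^g$ by reading each group as a base-$S$ integer and dividing by $p^L$. On $\mathcal S^k$ it is injective, and its entries are multiples of $p^{-L}$ in $[0,1)$.

**Layer One.** Put $t_n=\tau(x_{n-1},\dots,x_{n-k})$ and $t'_n=\tau(0,x_{n-1},\dots,x_{n-k+1})$. Then $(t_n,t'_n)=\sum_{j=1}^k\lambda_jx_{n-j}$ for fixed vectors $\lambda_j\in\mathbb R^{2g}$. Let $\bar\lambda$ be their mean.

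Use $\alpha_j=1$ and $\psi(s)=1+\eta s$, the value $k\bar\lambda s$ for symbol $s$, and $p^V_j=k(\lambda_j-\bar\lambda)/\eta$. The terms of order $1/\eta$ cancel, so the head outputs
$$\frac{k\sum_j\lambda_jx_{n-j}+O(\eta)}{k+O(\eta)}\longrightarrow(t_n,t'_n).$$

**MLP.** Let $\varphi(t)=t(1-t)$. Let $I$ and $\zeta$ be the piecewise linear functions on $[0,1]$ with nodes $j/p$ and values $I(j/p)=\varphi(j/p)$ and $\zeta(j/p)=j\bmod2$. Both are linear combinations of the $p$ units $\mathrm{ReLU}(t-j/p)$, $0\le j<p$. On each interval between nodes, $\varphi=I+p^{-2}\varphi\circ\zeta$. Iterating gives
$$\varphi=\sum_{j=0}^{L-1}p^{-2j}\,I\circ\zeta^{\circ j}+p^{-2L}\,\varphi\circ\zeta^{\circ L}.$$
The last term vanishes at multiples of $p^{-L}$. Since $t^2=t-\varphi(t)$, a network with $L$ layers of $gp$ units writes $\|t_n\|^2$ into the last coordinate. It is continuous, so it tolerates the approximation in layer one.

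**Layer Two.** The vector $u=\tau(x_T,\dots,x_{T-k+1})=\tau(x_T,0,\dots,0)+t'_T$ is linear in the state at $T$. Apply Lemma 1 to the score $2\langle t_i,u\rangle-\|t_i\|^2=\|u\|^2-\|t_i-u\|^2$. ∎

## B Accurate Prediction Forces Exposed Keys

### B.1 Linear Pieces

We use the standard bound for hyperplane arrangements. For affine functions $g_1,\dots,g_n$ on $\mathbb R^t$, the number of patterns $(\mathbb I[g_j>0])_{j\le n}$ is at most
$$\sum_{i\le t}\binom ni\le\min\{(n+1)^t,\ (e(1+n/t))^t\}. \tag{2}$$
Applying (2) layer by layer, each of $\Phi$ and $\Psi$ has at most
$$R=\big\lfloor(e(1+w/d))^{dL}\big\rfloor$$
activation patterns.

Given a pattern $\omega$, replace active units by the identity and inactive units by zero. All pre-activations become affine in the input. Negating those of the inactive units gives at most $Lw$ affine functions $g_{\omega,u}$, one for each unit $u$. Put
$$P_\omega=\{h: g_{\omega,u}(h)\ge0\text{ for all }u\}.$$
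Every input with pattern $\omega$ lies in $P_\omega$. By induction on the layers, the network agrees with one affine map on all of $P_\omega$.

### B.2 Test Sequences

Assume $k\ge7$, and let $r=\lfloor(k-5)/2\rfloor$. For $z\in\{0,1\}^r$, write $\bar z_j=1-z_j$ and define the string
$$[z]=1110\;z_1\bar z_1\cdots z_r\bar z_r\;0^{\,k-4-2r}.$$
It has length $k$ and ends in $0$. Define two *blocks* of length $\ell$:
$$(z,+)=[z]\,100\,[z]\,100\,[z]\,010\;0^\Delta,\qquad (z,-)=[z]\,100\,[z]\,010\,[z]\,010\;0^\Delta .$$
All blocks have the same number of ones.

A *test sequence* consists of initial zeros, then $m$ consecutive *slots* holding one block each, then a final string $[y]$. This requires $m\ell+k\le T+1$.

The substring $111$ occurs only at the start of a string $[z]$. Hence the matches are exactly the positions that follow a copy of $[y]$ in a block. A block $(y,+)$ contributes the symbols $1,1,0$. A block $(y,-)$ contributes $1,0,0$. Other blocks contribute nothing.

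**Lemma 2.** On test sequences with $m$ slots:

1. If $i$ lies in a slot, then $\tilde h_i$ depends only on the block in that slot. Otherwise it depends only on $y$.
2. Fix a position $i$ in a slot, a sign $\sigma$ and a symbol $a\in\{0,1\}$. When the slot holds $(z,\sigma)$, the symbol $x_i$ is an affine function of $z$. On the set $\mathcal C=\{z\in\{0,1\}^r:x_i=a\}$ we have $\tilde h_i=N(z)/D(z)$, where $N$ and $D$ are affine and $D>0$.

*Proof.* Given $x_i$, the contribution of a position $j\le i$ to the attention numerator and denominator depends only on $x_j$ and $\min(i-j,\Delta)$. The first $3(k+3)$ positions of any earlier slot are farther than $\Delta$ from $i$. Their total contribution thus depends only on their number of ones, which is fixed. The rest of that slot is zero. This proves part 1.

Any function of a bit $x_j$ is affine in that bit. Each symbol of $(z,\sigma)$ is $0$, $1$, a coordinate of $z$, or its complement. So the numerator and the denominator $D$ are affine in $z$. The residual connection adds $D(z)\,\mathrm{Emb}(a)$ to the numerator. This proves part 2. ∎

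By part 1 we may write $h_i(z,\sigma)$ for the state at a position $i$ of a slot holding $(z,\sigma)$. Call $y$ *exposed at* $(i,\sigma)$ if some $q\in\mathbb R^d$ satisfies
$$\langle q,h_i(z,\sigma)\rangle<\langle q,h_i(y,\sigma)\rangle\qquad\text{for all }z\ne y.$$

### B.3 Every Word Is Exposed

Let $M=(R+1)^3$. Take $m=2$ in case (a) of Theorem 3, $m=20\ell$ in case (b), and $m=8000\,\ell M^3$ in case (c). In case (c), assume for now that
$$8000M^3\le2^k. \tag{3}$$
In all three cases, $m\ell+k\le T$.

**Lemma 3.** Every $y\in\{0,1\}^r$ is exposed at some $(i,\sigma)$.

*Proof.* Fix the final string $[y]$. By Lemma 2 this fixes $h_T$. The second-layer score of position $i$ is then $s_i=\langle q,h_i\rangle+\gamma_i$, where $q=W_K^\top W_Qh_T$ and $\gamma_i$ do not depend on the blocks.

*Case (a).* Put $(y,+)$ in slot 2 and $(z,+)$ in slot 1. Let $i$ be the position following the first copy of $[z]$ in slot 1. The score of a match in slot 2 does not depend on $z$. It equals $s_i$ when $z=y$, and it exceeds $s_i$ otherwise. So $y$ is exposed at $(i,+)$.

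*Setup for cases (b) and (c).* Suppose that $y$ is exposed nowhere. Define the *mass* of a block in slot $j$ as $\sum_{i\in\text{slot }j}e^{s_i}$. Let $\mu_j$ be the largest mass in slot $j$ of a block $(z,\sigma)$ with $z\ne y$.

A block $(y,\sigma)$ in slot $j$ has mass at most $\ell\mu_j$. Otherwise one of its positions $i$ would have $e^{s_i}>\mu_j$, and $y$ would be exposed at $(i,\sigma)$.

Form the *base sequence* by placing in each slot $j$ a block with $z\neq y$ and mass $\mu_j$. Let $Z=\sum_{i\le T}e^{s_i}$, and let $Z_0$ be its value on the base sequence. The $t$ slots with the smallest $\mu_j$ have total mass at most $tZ_0/m$. Replacing any of their blocks by blocks $(y,\pm)$ therefore keeps
$$|Z/Z_0-1|\le\theta:=t\ell/m. \tag{4}$$

Call a quantity *additive* if it is a constant plus a sum of terms that each depend on one slot. By Lemma 2, both $Z$ and
$$Z\cdot\mathrm{Att}^{(2)}(h)_T=\sum_ie^{s_i}\big(h_T+W_Vh_i+p^V_{T-i}\big)$$
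are additive. Hence so is $Z$ times any fixed affine function of $\mathrm{Att}^{(2)}(h)_T$.

*Case (b).* Take $t=2$, so $\theta=0.1$. Let $\lambda=\mathrm{logit}_1-\mathrm{logit}_0$ and $G=Z\lambda$. Then $G$ is additive.

Fix $\sigma$, and place $(y,\sigma)$ in the first, the second, or both of the two chosen slots. Call the resulting values $G_1,G_2,G_{12}$, and let $G_0$ be the value on the base sequence. On the three modified sequences, the symbols $0$ and $1$ have target probabilities $1/3$ and $2/3$, in the order determined by $\sigma$. Both outputs are positive, so they equal their logits, and $\sigma\lambda\in[4/15,6/15]$. By additivity and (4),
$$\sigma G_0=\sigma(G_1+G_2-G_{12})\ge Z_0\big(2\cdot0.9\cdot\tfrac4{15}-1.1\cdot\tfrac6{15}\big)>0 .$$
This cannot hold for both signs $\sigma$.

*Case (c).* Take $t=4M$, so $\theta=1/(2000M^2)$. By (3), the error is at most $\theta$. Divide the chosen slots into an ordered group of $3M$ and an ordered group of $M$. For integers $2M<a\le3M$ and $1\le b\le M$, put $(y,+)$ in the first $a$ slots of the first group and $(y,-)$ in the first $b$ slots of the second. The target probability of the symbol $1$ is
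$$\pi(a,b)=\frac13+\frac{a}{3(a+b)}.$$

Color $(a,b)$ by the activation pattern of $\Psi$. Fix $R+1$ values of $a$. For each $b$, two of them have the same color. Since $M>R\binom{R+1}2$, two values of $b$ yield the same pair and the same color. We obtain a rectangle whose four corners have one color.

On these corners, $\mathrm{logit}_1$ is a single affine function of $\mathrm{Att}^{(2)}(h)_T$. By additivity, the alternating sum of $Z\cdot\mathrm{logit}_1$ over the corners is zero. At each corner, $|\mathrm{logit}_1-\pi|\le\theta$ and $|\mathrm{logit}_1|\le1$, so (4) gives $|Z\cdot\mathrm{logit}_1/Z_0-\pi|\le2\theta$. The alternating sum of $\pi$ is therefore at most $8\theta=1/(250M^2)$ in absolute value.

However, the rectangle has area at least one, and throughout it
$$\frac{\partial^2\pi}{\partial a\,\partial b}=\frac{a-b}{3(a+b)^3}\ge\frac1{192M^2}.$$
Integrating over the rectangle gives a contradiction. ∎

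## C ReLU Networks Expose Few Keys

### C.1 A Topological Lemma

We use three standard facts.

- **Sauer–Shelah.** If $X\subseteq\{0,1\}^r$ has more than $\sum_{i<\nu}\binom ri$ elements, then on some $\nu$ coordinates it realizes all $2^\nu$ patterns.
- **Entropy bound.** For $\alpha\le1/2$, $\sum_{i\le\alpha n}\binom ni\le2^{H(\alpha)n}$.
- **Borsuk–Ulam.** A continuous map from the unit sphere of $\mathbb R^{t+1}$ to $\mathbb R^t$ takes equal values at some pair of antipodal points.

**Lemma 4.** Let $t\ge1$ and $r\ge100t$. Let $X\subseteq\{0,1\}^r$, let $\Pi:\mathbb R^r\to\mathbb R^t$ be linear, and let $c:X\to\mathbb R^t$ be any map. Suppose that
$$\langle c(y),\Pi\delta\rangle<0\quad\text{whenever }y\in X,\ \ 0\ne\delta\in X-X,\ \ y+\delta\in\{0,1\}^r. \tag{5}$$
Then $|X|\le2^{0.99r}$.

*Proof.* Suppose $|X|>2^{0.99r}$, and let $\nu=\lceil0.4r\rceil$. Then $\nu\ge40$ and $t\le r/100\le\nu/40$. Since $H(0.4)<0.99$, the set $X$ realizes all patterns on some $\nu$ coordinates, which we label $1,\dots,\nu$. For each $b\in\{0,1\}^\nu$, choose an extension $y[b]\in X$.

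**Step 1: most patterns can move.** Let $J\subseteq\{1,\dots,\nu\}$ have size $\nu-t$. Call $\rho\in\{0,1\}^J$ *movable* if some non-zero $\delta\in X-X$, supported in $J$, has $\rho+\delta|_J\in\{0,1\}^J$. Let $U$ be the set of patterns that are not movable.

By averaging, some $Y\subseteq X$ with $|Y|\ge2^{|J|-r/100}$ is constant on all coordinates outside $J$. The map $(\rho,y)\mapsto\rho+y|_J$ from $U\times Y$ to $\{0,1,2\}^J$ is injective. Indeed, if $\rho+y|_J=\rho'+y'|_J$ with $y\neq y'$, then $\delta=y-y'$ makes $\rho$ movable. Thus $|U||Y|\le3^{|J|}$, and
$$|U|\,2^{-|J|}\le(3/4)^{\nu-t}\,2^{\nu/40}\le2^{-0.379\nu}.$$

**Step 2: a good translate.** Let $\mathcal B$ be the set of strings in $\{0,1\}^\nu$ that change value at most $t$ times. As $H(1/40)<0.169$, there are at most $2\cdot2^{0.338\nu}$ pairs $(b,J)$ with $b\in\mathcal B$ and $|J|=\nu-t$.

For uniformly random $b_0\in\{0,1\}^\nu$, each pattern $(b\oplus b_0)|_J$ is uniform. Since $2\cdot2^{-0.041\nu}<1$, a union bound gives a $b_0$ for which all these patterns are movable. Fix it.

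**Step 3: antipodal points.** Identify $\mathbb R^{t+1}$ with the real polynomials $\xi$ of degree at most $t$. A non-zero $\xi$ has at most $t$ roots. So the $(t+1)$-st smallest of $|\xi(1)|,\dots,|\xi(\nu)|$ is positive and continuous on the unit sphere. Let $\eta>0$ be its minimum there.

For a unit vector $\xi$, draw $b\in\{0,1\}^\nu$ with independent coordinates and
$$\Pr(b_j=1)=\min\Big\{1,\ \max\Big\{0,\ \frac12+\frac{\xi(j)}{2\eta}\Big\}\Big\}.$$
Define $F(\xi)=\mathbb E\,c(y[b\oplus b_0])\in\mathbb R^t$. This map is continuous, so $F(\xi)=F(-\xi)$ for some $\xi$.

Choose a set $J$ of $\nu-t$ indices with $|\xi(j)|\ge\eta$. Under $\xi$, the string $b|_J$ is deterministic and records the signs of $\xi$. It changes value at most $t$ times, so it extends to a member of $\mathcal B$. Hence $\rho=(b\oplus b_0)|_J$ is movable, say by $\delta$.

Every $y$ that contributes to $F(\xi)$ has $y|_J=\rho$, so $y+\delta\in\{0,1\}^r$. By (5), $\langle F(\xi),\Pi\delta\rangle<0$.

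Every $y$ that contributes to $F(-\xi)$ has $y|_J=\mathbf 1-\rho$, so $y-\delta\in\{0,1\}^r$. By (5) applied to $-\delta$, we get $\langle F(-\xi),\Pi\delta\rangle>0$. This contradicts $F(\xi)=F(-\xi)$. ∎

### C.2 Few Scales

The next lemma is the reason no bound on precision is needed.

**Lemma 5.** The positive values of an affine function on $\{0,1\}^r$ meet at most $5(r+1)^2$ of the intervals $(2^j,2^{j+1}]$, $j\in\mathbb Z$.

*Proof.* Suppose they meet $n$ intervals. Taking every other one gives $p=\lceil n/2\rceil$ points whose values each exceed twice the previous value. The $2^p$ subset sums of these values are distinct. Each is determined by the size of the subset and the sum of its points, so $2^p\le(p+1)^{r+1}$. Since $\log(p+1)\le1.5\sqrt p$, we get $p\le2.25(r+1)^2$. ∎

### C.3 Counting Exposed Words

**Lemma 6.** Let $\mathcal C\subseteq\{0,1\}^r$ be a level set of an affine function. Let $N:\mathbb R^r\to\mathbb R^d$ and $D:\mathbb R^r\to\mathbb R$ be affine, with $D>0$ on $\mathcal C$, and put $\tilde h=N/D$. Let $E$ be the set of $y\in\mathcal C$ that are the unique maximizer over $\mathcal C$ of $\langle q_y,\Phi(\tilde h(z))\rangle$ for some $q_y$. If $r\ge100(d+1)$, then
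$$|E|\le R\,\big(1+5(r+1)^2Lw\big)^{d+1}\,2^{0.99r}.$$

*Proof.* **Classes.** First split $E$ by the activation pattern $\omega$ of $\Phi$ at $\tilde h(y)$. Fix $\omega$. For each unit $u$, the *slack*
$$G_u(z)=D(z)\,g_{\omega,u}(\tilde h(z))$$
is linear in $(N(z),D(z))\in\mathbb R^{d+1}$. It therefore extends to an affine function of $z$. It is non-negative on the words with pattern $\omega$.

Split these words further by recording, for each $u$, whether $G_u=0$ or which interval $(2^j,2^{j+1}]$ contains $G_u$. By Lemma 5, this record is determined by at most $5(r+1)^2Lw$ tests of the form $G_u>2^j$. These are affine tests on $\mathbb R^{d+1}$. By (2), the total number of classes is at most $R(1+5(r+1)^2Lw)^{d+1}$. It remains to verify (5) for each class $X$.

**Moves stay in the piece.** Let $y,y',y''\in X$ with $\delta=y'-y''\ne0$, and suppose $z=y+\delta\in\{0,1\}^r$. Since $z$ is an affine combination of points of $\mathcal C$, it lies in $\mathcal C$. For each $u$, either $G_u$ vanishes on $X$ and hence at $z$, or
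$$G_u(z)=G_u(y)+G_u(y')-G_u(y'')>2^j+2^j-2^{j+1}=0$$
for some $j$. As $D(z)>0$, it follows that $\tilde h(z)\in P_\omega$.

**Moves lower the score.** On $P_\omega$, the function $\langle q_y,\Phi(\cdot)\rangle$ equals an affine function $a_y$. The expression
$$D(z)\,\big[a_y(\tilde h(z))-a_y(\tilde h(y))\big]$$
has the form $\langle c(y),(N(z),D(z))\rangle$ for a vector $c(y)\in\mathbb R^{d+1}$ that does not depend on $z$. It vanishes at $z=y$. It is negative at $z=y+\delta$, because $y$ is the unique maximizer. Subtracting gives $\langle c(y),\Pi\delta\rangle<0$, where $\Pi$ is the linear part of $(N,D)$.

Lemma 4 with $t=d+1$ now gives $|X|\le2^{0.99r}$. ∎

## D Proofs of Theorem 3 and Corollary 5

**Proof of Theorem 3.** Put $\Lambda=dL\log(2+w/d)+d\log(2d)+\log\Delta$. Then $\log(R+1)=O(\Lambda)$. The claim $k=O(\Lambda)$ is immediate if $k<7$, if $r<100(d+1)$, or if (3) fails in case (c). Assume that none of these occurs.

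By Lemma 3, each word $y$ is exposed at some $(i,\sigma)$. Let $a$ be the symbol at position $i$ when its slot holds $(y,\sigma)$. By Lemma 2, $y$ belongs to the set $E$ of Lemma 6 associated with $(i,\sigma,a)$. There are $4m\ell$ such triples, so
$$2^r\le4m\ell\cdot R\,\big(1+5(r+1)^2Lw\big)^{d+1}\,2^{0.99r}.$$
In every case $m\le8000\,\ell(R+1)^9$. Also $d\log(1+Lw)=O(\Lambda)$. Taking logarithms gives
$$k\le C_1(\Lambda+d\log k)$$
for an absolute constant $C_1$. Finally, for another absolute constant $C_2$,
$$d\log k=d\log d+d\log(k/d)\le d\log d+\frac{k}{2C_1}+C_2d .$$
Hence $k=O(\Lambda)$. ∎

**Proof of Corollary 5.** A family that represents the conditional $k$-gram has a member satisfying case (c). The upper bound follows after absorbing $\log\Delta=\log(k+1)$.

For the lower bound, take $g=\max\{1,\lfloor d/(4S)\rfloor\}$ and $p=\lfloor w/g\rfloor$. Then $S+2g+1\le d$, $g\ge d/(8S)$ and $p\ge\max\{S,\lfloor w/d\rfloor\}$. Padding the model of Theorem 4 with unused coordinates gives
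$$k^*\ge g\lfloor L\log_Sp\rfloor\ge\frac{dL\log_Sp}{16S}\ge c_S\,dL\log(2+w/d). \qquad ∎$$
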